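# A Leveling Proof for Maximum Expected F-Score Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem behind maximum expected F-score decoding: when labels are independent, a best hypothesis with $m$ positives selects the $m$ most probable positions. We prove it by changing the model instead of the hypothesis. Every position where the top-$m$ hypothesis and a competitor disagree is given the same threshold probability. This can only hurt the former and only help the latter, and afterwards the two tie by symmetry. The argument covers all weights, tied probabilities, and probabilities equal to zero or one, and it identifies the cases of equality.

## 1 Introduction

### 1.1 Motivation and Scope

A decoder that maximizes the expected F-score (van Rijsbergen, 1974) over binary strings of length $n$ faces $2^n$ candidates. The main theorem of Jansche (2007), his Theorem 1, cuts this number to $n+1$ when the labels are independent. The underlying ranking principle goes back to Lewis (1995). Published proofs exchange two bits of the hypothesis at a time (Jansche, 2007; Natarajan et al., 2015), or split the expected score into additive weights and compare these in pairs (Dai and Li, 2023).

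Both methods rest on a calculation with the joint outcomes of two labels. The purpose of this note is to remove that calculation. We use only that hits are good, that misses are bad, and that the score treats all positions alike. We prove the theorem in full, without relying on any cited result, and then recall how polynomial-time decoding follows. Jansche's automaton framework and his experiments are independent of the proof, and we do not revisit them.

### 1.2 Background and Notation

Fix a weight $\beta>0$. A hypothesis $s\in\{0,1\}^n$ is scored against gold labels $y\in\{0,1\}^n$ through three counts:

1. $m=s\cdot s$, the number of selected positions;
2. $A=s\cdot y$, the *hits* (true positives);
3. $B=y\cdot y-s\cdot y$, the *misses* (false negatives).

With Jansche's parametrization and his convention $0/0=1$, the F-score is

$$F(s,y)=\frac{(\beta+1)\,s\cdot y}{s\cdot s+\beta\,y\cdot y}=\frac{(\beta+1)A}{\beta A+(m+\beta B)}. \tag{1}$$

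For fixed $m\ge1$, this is strictly increasing in $A$ and non-increasing in $B$.

### 1.3 Expected F-Score

A vector $p\in[0,1]^n$ specifies the model in which the labels are independent and $y_i=1$ has probability $p_i$. Since we will compare two models, we show $p$ in the notation:

$$\mathrm E_p[F(s,\cdot)]=\sum_{y\in\{0,1\}^n}F(s,y)\prod_{i:\,y_i=1}p_i\prod_{i:\,y_i=0}(1-p_i). \tag{2}$$

## 2 Maximizing the Expected F-Score

### 2.1 Problem Statement

The decoding problem is to maximize (2) over $s$. Let $S_m$ be the set of hypotheses with exactly $m$ ones. Following Jansche, we first maximize within each $S_m$ and then over $m$.

Call a hypothesis $z$ *ranked* if $p_i\ge p_k$ whenever $z_i=1$ and $z_k=0$. Sorting $p$ produces a ranked member of each $S_m$. The inner maximization is settled by the following theorem, which we prove in Appendix A.

**Theorem 1.** *Let $\beta>0$, $p\in[0,1]^n$ and $0\le m\le n$. If $z\in S_m$ is ranked, then*

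$$\mathrm E_p[F(z,\cdot)]\ \ge\ \mathrm E_p[F(s,\cdot)]\qquad\text{for all } s\in S_m .$$

### 2.2 Inner Maximization by Leveling

An example shows the whole idea. Below, $z$ is ranked and $s$ is a competitor. The smallest probability selected by $z$ is $0.5$. We form a new model $q$ by *leveling*: each position where $z$ and $s$ disagree receives that probability.

| position | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $z$ | 1 | 1 | 1 | 0 | 0 |
| $s$ | 0 | 1 | 0 | 1 | 1 |
| $p$ | 0.9 | 0.7 | 0.5 | 0.3 | 0.1 |
| $q$ | 0.5 | 0.7 | 0.5 | 0.5 | 0.5 |

For $z$, leveling makes hits rarer and misses more common. For $s$ it does the opposite. Under $q$, each hypothesis selects position 2 and two fair coins, and leaves out two fair coins, so the two tie. Hence $z$ was at least as good as $s$ to begin with.

### 2.3 Outer Maximization

The remaining step is known, and we include it for completeness, following Ye et al. (2012). Sort the positions so that $p_1\ge\dots\ge p_n$, and let $z^{(m)}$ select the first $m$. By Theorem 1, one of $z^{(0)},\dots,z^{(n)}$ is optimal among all hypotheses.

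The counts $A$ and $B$ of $z^{(m)}$ depend on disjoint sets of labels, so they are independent. Their distributions are the coefficient sequences of

$$\sum_a u_{m,a}x^a=\prod_{i\le m}(1-p_i+p_ix),\qquad \sum_b v_{m,b}x^b=\prod_{i>m}(1-p_i+p_ix).$$

Therefore

$$\mathrm E_p[F(z^{(m)},\cdot)]=\sum_{a=0}^{m}\sum_{b=0}^{n-m}u_{m,a}\,v_{m,b}\,\frac{(\beta+1)a}{m+\beta(a+b)},$$

again with $0/0=1$. For each $m$, the products and the double sum take $\mathrm O(n^2)$ arithmetic operations. Exact decoding thus takes $\mathrm O(n^3)$ operations, within Jansche's quartic bound. The cubic bound is due to Chai (2005), and Ye et al. reduce it to quadratic for rational $\beta$.

### 2.4 Other Utility Functions

The proof of Theorem 1 applies to any utility that, for fixed $m$, is a function of $(A,B)$, non-decreasing in $A$ and non-increasing in $B$. One example is the Jaccard index $A/(m+B)$. Another is the indicator of the event $F\ge t$. A ranked hypothesis therefore maximizes, within $S_m$, the probability of reaching every target score $t$ at once.

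## 3 Conclusion and Related Work

We have derived the optimality of ranked hypotheses from one monotonicity observation and one symmetry. The two established routes each need more.

*Exchange.* Jansche (2007) compares two hypotheses that differ at positions $i$ and $k$. He separates the outcomes with $y_i=y_k$, pairs off the others, and expands the contribution of each pair. He then constructs a chain of such exchanges from the ranked hypothesis to an arbitrary competitor. Natarajan et al. (2015) extend the ranking principle to all utilities that increase with $A$ when $m$ and $A+B$ are fixed. Exchange arguments also yield the statements of Section 2.4, which we do not claim as new. Leveling treats an arbitrary competitor directly, with no pairing of outcomes and no intermediate hypotheses.

*Additive weights.* The shortest complete earlier proof we know is that of Dai and Li (2023, Appendix D.1), given for the Dice score. It starts from an additive decomposition, also used by Dembczyński et al. (2011). In our notation, for $s\in S_m$ and $m\ge1$,

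$$\mathrm E_p[F(s,\cdot)]=\sum_i s_iw_i,\qquad w_i=\mathrm E_p\!\left[\frac{(\beta+1)y_i}{m+\beta\,y\cdot y}\right].$$

One must then show that the weights are ordered like the probabilities. This amounts to deriving

$$w_i-w_k=(p_i-p_k)\,\mathrm E_p\!\left[\frac{\beta+1}{m+\beta+\beta\sum_{j\ne i,k}y_j}\right].$$

Leveling needs neither the decomposition nor this identity. It never manipulates the formula for $F$, which is why it applies unchanged to non-additive scores such as the Jaccard index.

Gigot-Léandri et al. (2026) give a brief informal argument that fixes the number of gold positives. It leaves unproved that the most probable positions remain the best choice after this conditioning, under which the labels are no longer independent.

Our ingredients are not new. Ye et al. (2012) use the split into hits and misses to evaluate expectations. Lemma 2 below is an instance of the standard fact that a monotone function of independent bits has an expectation monotone in their probabilities. It is stated for the F-score by Nguyen and Hüllermeier (2020, Lemma 3), whose work is the closest to ours in this respect. They use it for prediction with abstention and cite Lewis for Theorem 1.

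Our contribution is the leveled model, which makes the theorem an immediate consequence of that observation. We have not seen this step elsewhere, though we have not consulted Lewis's original proof or the supplementary proofs of Nguyen and Hüllermeier.

## Appendix A Proof of Theorem 1

Since $S_0$ has only one element, we assume $m\ge1$.

**Lemma 2.** *For $s\in S_m$, the expectation $\mathrm E_p[F(s,\cdot)]$ is strictly increasing in $p_i$ if $s_i=1$, and non-increasing in $p_i$ if $s_i=0$.*

*Proof.* By independence, the expectation is affine in $p_i$, and its slope is the average change in $F$ when $y_i$ is switched from 0 to 1. If $s_i=1$, the switch adds a hit, which raises (1). If $s_i=0$, it adds a miss, which cannot raise (1). □

*Proof of Theorem 1.* Let $c=\min\{p_i: z_i=1\}$. As $z$ is ranked, $p_i\ge c$ where $z_i=1$ and $p_i\le c$ where $z_i=0$. Define

$$q_i=\begin{cases}c&\text{if } z_i\ne s_i,\\ p_i&\text{if } z_i=s_i.\end{cases}$$

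Then

$$\mathrm E_p[F(z,\cdot)]\ \ge\ \mathrm E_q[F(z,\cdot)]\ =\ \mathrm E_q[F(s,\cdot)]\ \ge\ \mathrm E_p[F(s,\cdot)]. \tag{3}$$

Both inequalities follow from Lemma 2, because passing from $p$ to $q$ lowers probabilities only where $(z_i,s_i)=(1,0)$ and raises them only where $(z_i,s_i)=(0,1)$.

The equality holds by symmetry. Since $z$ and $s$ have equally many ones, some renumbering of the positions where they disagree turns $z$ into $s$. This renumbering preserves $q$, which is constant on those positions, and $F$ does not depend on how positions are numbered. □

*Remark (cases of equality).* Equality holds in Theorem 1 exactly when $s$ is also ranked. If $s$ is ranked, apply the theorem in both directions. Conversely, a position with $q_i\ne p_i$ is selected by $z$ or by $s$, so by Lemma 2 it makes one of the inequalities in (3) strict. Equality therefore forces $q=p$. Then $p_i\ge c$ where $s_i=1$ and $p_i\le c$ where $s_i=0$, so $s$ is ranked.
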